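# The Exact Prediction Risk of Sparse Group Lasso Convex Clustering

Claude

*Autonomous unpublished manuscript*

Sparse group lasso convex clustering combines a fusion penalty, a group lasso penalty, and a lasso penalty. Its known error bounds grow linearly with the number of features, however few are informative. We determine its prediction risk under uniform fusion weights, up to universal constants, for every mean matrix and all tuning parameters. For $n\times p$ mean matrices with $m$ nonzero rows and $s$ nonzero columns, the best worst-case risk under Gaussian noise has order $\sigma^2[ms\log(e\rho)+m\log(n/m)+s\log(p/s)]$, where $\rho=\min\{n/m,p/s\}$. The leading constant is $2$ when $ms\log\rho$ dominates. No deterministic weights and no $\ell_q$ fusion norm improve on this. With Euclidean fusion, dropping the lasso penalty replaces $\log(e\rho)$ by $\rho$. We also show that all noninformative features can be removed simultaneously while almost all informative ones are kept.

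## 1. Introduction

Clustering looks for groups in unlabeled data. Convex clustering (CC) [1, 2] does so through a strongly convex program, so its output does not depend on a starting point. For a data matrix $A\in\mathbb R^{n\times p}$ with many irrelevant features, Chen, Kong, and Li [3] introduced sparse group lasso convex clustering (SGLCC):

$$
\widehat X=\arg\min_X\ \frac12\|X-A\|_F^2+\gamma_1\sum_{i<k}\omega_{ik}\|X_{i\cdot}-X_{k\cdot}\|_q+\gamma_2\sum_{j=1}^p\big[(1-\alpha)u_j\|X_{\cdot j}\|_2+\alpha\|X_{\cdot j}\|_1\big]. \tag{1}
$$

All weights and tuning parameters are nonnegative, and $\alpha\le1$. The case $\gamma_2=0$ is CC, and $\alpha=0$ is the sparse convex clustering (SCC) of Wang et al. [4].

Tan and Witten [5] bounded the prediction error of CC with $\omega\equiv1$. Their argument was extended to SCC in [4] and to SGLCC in [3, Theorems 1 and 2]. More recently, Rosen and Xu [6] sharpened the bound for CC and allowed general connected affinity graphs. Each of these bounds on the total squared error contains a term of order $\sigma^2p$ and a term that grows with the distances between centers. They therefore show no gain from feature selection.

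Sharper results exist for parts of the penalty. Hütter and Rigollet [7] treated scalar fusion on the complete graph, and [8, 9] obtained optimal rates for the sparse group lasso without fusion. For general convex penalties, Oymak and Hassibi [10] identified the risk in the small-noise limit. Bellec [11] gave lower bounds through the noise barrier and the bias at large signals. To our knowledge, the risk of (1) at an arbitrary signal has not been determined, nor has the best rate that its three penalties can reach together.

This paper makes three contributions.

1. We give matching upper and lower bounds on the risk of (1) at every mean matrix (Theorems 1 and 2). Up to constants, the upper bound contains Theorems 1 and 2 of [3].
2. We find the best worst-case risk of (1) under sparsity, including its leading constant (Theorem 3). The lower bound covers all deterministic weights and all $q\in[1,\infty]$. For $q=2$, we prove a gap between SGLCC and SCC that can be polynomial in $n$.
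3. We prove a screening guarantee that controls both false positives and false negatives (Theorem 4).

Section 2 collects notation and convex analysis. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the Supplementary Materials, which follow Section 4.

## 2. Preliminaries

Throughout, $n\ge2$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Write

$$A=X^*+E,\qquad D=\widehat X-X^*,\qquad \mathcal R=\mathcal R(X^*)=\mathbb E\|D\|^2 .$$

We use the effective penalty levels

$$g=n\gamma_1,\qquad \lambda_j=\gamma_2(1-\alpha)u_j,\qquad \tau=\gamma_2\alpha .$$

*Unit weights* means $\omega\equiv1$ and $u\equiv1$, in which case we write $\lambda_j=\lambda$. Entrywise soft thresholding at level $t$ is denoted by $\mathcal S_t$.

Let $Q$ be the total penalty in (1). It is a seminorm, and $\mathcal K=\partial Q(0)$ is compact and convex. By the Moreau decomposition, $\widehat X=\operatorname{Prox}_Q(A)=A-\Pi_{\mathcal K}(A)$, and

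$$E-D\in\partial Q(\widehat X)\subset\mathcal K. \tag{2}$$

Both $\operatorname{Prox}_Q$ and $\Pi_{\mathcal K}$ are nonexpansive. Hence $D=\operatorname{Prox}_Q(X^*+E)-X^*=E-\Pi_{\mathcal K}(X^*+E)$ is 1-Lipschitz in each of $E$ and $X^*$. It vanishes when $E\in\partial Q(X^*)$. Consequently, for every matrix $Y$,

$$\|D\|\le\|X^*-Y\|+\operatorname{dist}(E,\partial Q(Y)). \tag{3}$$

The case $Y=X^*$ is the basic inequality behind [10].

Now let $\omega\equiv1$ and $q\in\{1,2\}$, with dual exponent $q^*$. Let $H$ be the matrix for which $HX$ has the rows $X_{i\cdot}-X_{k\cdot}$, indexed by pairs $\ell=(i,k)$ with $i<k$. Then $\mathcal K$ consists of the sums $R+G+L$ with

$$R=\gamma_1H^TZ,\quad \|Z_{\ell\cdot}\|_{q^*}\le1,\qquad \|G_{\cdot j}\|\le\lambda_j,\qquad |L_{ij}|\le\tau .$$

The set $\partial Q(Y)$ consists of the sums that are *aligned with* $Y$. This means that

$$Z_{\ell\cdot}=\frac{H_{\ell\cdot}Y}{\|H_{\ell\cdot}Y\|},\qquad G_{\cdot j}=\lambda_j\frac{Y_{\cdot j}}{\|Y_{\cdot j}\|},\qquad L_{ij}=\tau\frac{Y_{ij}}{|Y_{ij}|}$$

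whenever the denominators are nonzero. For $q=1$, the first condition is read entry by entry.

Put $J=I-1_n1_n^T/n$, so that $H^TH=nJ$. Two consequences will be used repeatedly. First, since $JU=H^THU/n$,

$$\max_i\|U_{i\cdot}\|_{q^*}\le g/2\quad\Longrightarrow\quad JU\text{ is an admissible }R. \tag{4}$$

Second, suppose that $\|Z_{\ell\cdot}\|\le b$ for all $\ell$, and that $Z_{\ell\cdot}=0$ unless $\ell$ meets a set $F$ of rows. At most $n|F|$ pairs meet $F$, and $H$ has operator norm $\sqrt n$, so

$$\|\gamma_1H^TZ\|\le b\,g\sqrt{|F|}. \tag{5}$$

## 3. Statistical Properties

Each result below specifies which of the following conditions it uses.

**A1:** The entries of $E$ are independent, and $\mathbb Ee^{xE_{ij}}\le e^{\sigma^2x^2/2}$ for all real $x$.

**A2:** $X^*$ belongs to the set $\mathcal X(m,s)$ of matrices with at most $m$ nonzero rows and at most $s$ nonzero columns, where $1\le m\le n$ and $1\le s\le p$.

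**A3:** $\mathbb E\|E\|^2<\infty$, and the law of $E$ is unchanged by permuting rows or by changing the sign of any column.

*Gaussian noise* means independent $N(0,\sigma^2)$ entries. It satisfies A1 and A3. With $m=n$, A2 is the sparsity condition of [3]. Smaller $m$ describes a few subgroups that depart from a zero baseline. A3 allows heavy tails and a different noise level for each feature. In statements about expectations or probabilities, weights and tuning parameters are deterministic.

### 3.1. Bounds for Prediction Error

The error is governed by a noise term and a signal term. The noise term is the noise barrier of [11],

$$\nu=\operatorname{dist}(E,\mathcal K),$$

which is the error of (1) when $X^*=0$. The signal term is $B=(B_1^2+B_2^2+B_3^2)^{1/2}$, evaluated at $X^*$, where

$$
\begin{aligned}
B_1(X)^2&=\begin{cases}\min_{v\in\mathbb R^p}\sum_i\min\{\|X_{i\cdot}-v\|^2,g^2\},&q=2,\\ \min_{v\in\mathbb R^p}\sum_{i,j}\min\{(X_{ij}-v_j)^2,g^2\},&q=1,\end{cases}\\
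B_2(X)^2&=\sum_j\min\{\|X_{\cdot j}\|^2,\lambda_j^2\},\qquad B_3(X)^2=\sum_{i,j}\min\{X_{ij}^2,\tau^2\}.
\end{aligned}
$$

Truncated squares like $B_3^2$ are familiar from the risk of soft thresholding [12].

**Theorem 1.** *Let $\omega\equiv1$ and $q\in\{1,2\}$, and let $X^*,\gamma_1,\gamma_2,\alpha,u$ be arbitrary.*

*(1) For every noise matrix $E$,*

$$\nu\le\|\widehat X-X^*\|\le\nu+8B. \tag{6}$$

*(2) Under A3,*

$$\mathcal R(X^*)\asymp\mathbb E\nu^2+B^2. \tag{7}$$

Inequality (6) is deterministic, so it also covers data-dependent tuning and adaptive weights $u_j$. The lower bound in (7) shows that the biases of the three penalties cannot cancel, although fusion may pull an entry away from zero while the other penalties pull it toward zero.

*Remark 1.* The inequality $\min\{x^2,y^2\}\le xy$, together with averaging $v$ over the rows of $X^*$, gives

$$B^2\le2\gamma_1\sum_\ell\|H_{\ell\cdot}X^*\|_q+\gamma_2^2(1-\alpha)^2\|u\|^2+\gamma_2\alpha\|\operatorname{vec}X^*\|_1 .$$

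Assume A1, put $N=p\binom n2$, and let $\gamma_1\ge\sigma p^{1-1/q}\sqrt{8\log N}/n$. A union bound on the entries of $HE$ shows that $JE\in\mathcal K$ with probability at least $1-2/N$. In that case $\nu^2\le\|(I-J)E\|^2$, which is at most $12\sigma^2p$ with probability at least $1-e^{-p}$ by Lemma 1 below. Thus (6) yields the bounds of [3, Theorems 1 and 2] up to constants, with a requirement on $\gamma_1$ that is smaller by a factor of order $\sqrt n$.

The next theorem evaluates the noise term. For unit weights, define

$$h(x,y)=\tau+\frac{\lambda}{(1\vee x)^{1/2}}+\frac{g}{(1\vee y)^{1-1/q}} .$$

For $a>0$, let $\epsilon_a$ be the largest $\epsilon\in(0,1/2]$ such that $a\,h(n\epsilon,p\epsilon)\le\sigma\sqrt{\log(1/\epsilon)}$. It exists because $h$ is bounded and continuous. Put

$$V_a=\sigma^2\Big[np\,\epsilon_a+p\exp\big\{-a^2(\lambda+\tau\sqrt n)^2/\sigma^2\big\}\Big].$$

**Theorem 2.** *There are universal constants $a_0,a_1>0$ such that, for unit weights, $q\in\{1,2\}$, and all tuning parameters,*

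$$\mathbb E\nu^2\le CV_{a_0}\ \text{ under A1},\qquad \mathbb E\nu^2\ge cV_{a_1}\ \text{ for Gaussian noise}.$$

Passing from $V_1$ to $V_a$ amounts to multiplying $(g,\lambda,\tau)$ by $a$, which changes $B$ by a factor of at most $\max\{a,1/a\}$. The two theorems therefore give a deterministic formula for the optimally tuned risk.

**Corollary 1.** *For Gaussian noise, unit weights, $q\in\{1,2\}$, and every $X^*$,*

$$\inf_{\gamma_1,\gamma_2,\alpha}\mathcal R(X^*)\asymp\inf_{g,\lambda,\tau\ge0}\,(V_1+B^2).$$

We now turn to the worst case under A2. Set

$$\rho_1=\frac nm,\qquad \rho_q=\min\Big\{\frac nm,\frac ps\Big\}\ \ (q>1),\qquad \Omega=ms+m\log\frac nm+s\log\frac ps .$$

Let $\mathcal R_q^*$ be the infimum of $\sup_{X^*\in\mathcal X(m,s)}\mathcal R(X^*)$ over all deterministic $\gamma_1,\gamma_2,\alpha,\omega,u$.

**Theorem 3.** *(1) Assume A1 and A2, and take unit weights and $q\in\{1,2\}$. Choose*

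$$\tau=\sigma\big(1+\sqrt{2\log\rho_q}\big),\qquad \lambda=\sigma\sqrt{8m+4\log(p/s)},$$

*with $g=2\sigma\sqrt{8s+4\log(n/m)}$ if $q=2$ and $g\le\sigma$ if $q=1$. Then*

$$\mathcal R(X^*)^{1/2}\le\sigma\sqrt{2ms\log\rho_q}+C\sigma\sqrt\Omega . \tag{8}$$

*(2) For Gaussian noise and every $q\in[1,\infty]$,*

$$\mathcal R_q^*\ge c\,\sigma^2(ms\log\rho_q+\Omega).$$

*If $\rho_q\to\infty$, then also $\mathcal R_q^*\ge(2-o(1))\sigma^2ms\log\rho_q$.*

*(3) For Gaussian noise and $q=2$, the same infimum restricted to SCC ($\alpha=0$) has order $\sigma^2(ms\rho_2+\Omega)$.*

For $q\in\{1,2\}$, it follows that $\mathcal R_q^*\asymp\sigma^2(ms\log\rho_q+\Omega)$ for all $n,p,m,s$, and that

$$\mathcal R_q^*=(2+o(1))\,\sigma^2ms\log\rho_q\qquad\text{whenever }\Omega=o(ms\log\rho_q).$$

In both senses, $q=2$ with unit weights is an optimal version of (1).

*Remark 2.*

(1) Bound (8) is logarithmic in $p$ and does not depend on the size of the centers. Take $\sigma=1$, $q=2$, $p=n^2$, and $m=s=\lceil\sqrt n\rceil$. The bounds in [3–6] are at least of order $n^2$. The best worst-case risk has order $n^{3/2}$ for SCC and $n\log n$ for SGLCC.

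(2) When $\rho_q=n/m$, the order of (8) is the sparse group lasso rate known from [8, 9]. When $p/s<n/m$, Euclidean fusion acts as a group penalty on rows and replaces $\log(n/m)$ by $\log(p/s)$. Part (2) of the theorem shows that combining these two mechanisms gives nothing further. A related limitation of sums of norms in compressed sensing was found in [13].

(3) The minimax risk for a $k$-sparse Gaussian mean in $\mathbb R^N$ has order $\sigma^2k\log(eN/k)$ [14]. Applying this to a fixed $m\times s$ block, to one row, and to one column shows that every estimator has worst-case risk at least $c\sigma^2\Omega$ on $\mathcal X(m,s)$. Hence SGLCC with $q=2$ is minimax optimal in order whenever $\rho_2$ is bounded. This includes the case $m=n$ considered in [3].

### 3.2. Feature Screening Consistency

Theorems 3 and 4 of [3] concern one noninformative feature at a time. Their hypotheses also admit $\gamma_2=0$. In that case $1_n^T\widehat X=1_n^TA$, so under Gaussian noise almost surely no column of $\widehat X$ vanishes. A lower bound on the feature penalty is therefore necessary.

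Let $\mathcal I$ be the set of nonzero columns of $X^*$, and put $\beta=\min_{j\in\mathcal I}\|X^*_{\cdot j}\|$. The false negative rate FNR is the fraction of $j\in\mathcal I$ with $\widehat X_{\cdot j}=0$.

**Theorem 4.** *Assume A1 and A2 with $|\mathcal I|=s$. Take unit weights, $q\in\{1,2\}$, and $\eta\in(0,1)$. Choose*

$$\tau=\sigma\big(1+2\sqrt{2\log\rho_q}\big),\qquad\lambda=\sigma\sqrt{16m+4\log(2p/\eta)},$$

*with $g=4\sigma\sqrt{16s+4\log(2n/\eta)}$ if $q=2$ and $g\le\sigma$ if $q=1$. Then*

$$P\big(\widehat X_{\cdot j}=0\text{ for all }j\notin\mathcal I\big)\ge1-\eta,$$

$$\mathbb E\,\mathrm{FNR}\le\frac{C\sigma^2}{\beta^2}\Big[m\log(e\rho_q)+\log\frac{2p}\eta+\frac ms\log\frac{2n}\eta\Big].$$

*Remark 3.* With $q=2$, SGLCC can succeed where every rule that judges each feature from its own column fails. Let $p=n^2$, $s=\lceil p/50\rceil$, and $m=\lceil n^{1/4}\rceil$. Let $X^*$ equal $\frac\sigma2\sqrt{\log n}$ on a uniformly random $m\times s$ block $M\times\mathcal I$ and zero elsewhere, and let the noise be Gaussian. Theorem 4 with $\eta=1/n$ gives no false positives with probability tending to one, and $\mathbb E\,\mathrm{FNR}=O(1/\log n)$.

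On the other hand, the $\chi^2$ divergence of an informative column from a noninformative one is $\mathbb E\,n^{|M\cap M'|/4}-1$, where $M'$ is an independent copy of $M$. A hypergeometric moment generating function is at most the corresponding binomial one [15], so this divergence is at most $\exp(m^2n^{-3/4})-1\to0$. The two expected error rates of any columnwise rule thus sum to at least $1-o(1)$.

## 4. Conclusion

Up to constants, the risk of SGLCC with uniform fusion weights is its risk on pure noise plus three truncated sums of squares. Under row and feature sparsity, we found its best worst-case rate and leading constant, and quantified what the lasso and fusion penalties each contribute. The tuning in Theorems 3 and 4 uses $\sigma$, $m$, and $s$. Data-dependent fusion weights and recovery of the partition itself are not covered here.

## Supplementary Materials

Whenever A1 or Gaussian noise is assumed, we rescale so that $\sigma=1$.

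### S.1. Three Lemmas

Under A1, every linear combination $\xi$ of entries of $E$ with a unit coefficient vector satisfies $P(|\xi|>x)\le2e^{-x^2/2}$. Hence, for $t,x\ge0$,

$$P\big((|\xi|-t)_+>x\big)\le2e^{-t^2/2}e^{-x^2/2},\qquad \mathbb E(|\xi|-t)_+^2\le4e^{-t^2/2}. \tag{9}$$

**Lemma 1.** *Let $\xi_i\ge0$ be independent, with $P(\xi_i>x)\le2k_ie^{-x^2/2}$ for $x\ge0$, and let $\sum_ik_i\le k$. Then, for $\theta,x\ge0$,*

$$P(\|\xi\|>\theta+x)\le e^{2k-\theta^2/4-x^2/4},\qquad\mathbb E(\|\xi\|-\theta)_+^2\le4e^{2k-\theta^2/4}.$$

*Proof.* Integrating the tail gives $\mathbb Ee^{\xi_i^2/4}\le1+2k_i$, so $\mathbb Ee^{\|\xi\|^2/4}\le e^{2k}$. Apply Markov's inequality, and then integrate against $2x\,dx$. ∎

The second lemma couples symmetric copies of the problem through a common noise matrix.

**Lemma 2.** *Assume A3 and $\omega\equiv1$. Let $\pi_1,\dots,\pi_d$ be row permutations or column sign changes, and put $X^a=\operatorname{Prox}_Q(\pi_aX^*+E)$. Then $X^a-\pi_aX^*$ has the law of $\pi_aD$, and*

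$$\mathbb E\Big[\sum_aQ(X^a)-Q\Big(\sum_aX^a\Big)\Big]\le\sum_a\langle\mathbb ED,\pi_aX^*-X^*\rangle. \tag{10}$$

*Proof.* Each $\pi_a$ is a linear isometry that preserves $Q$ and the law of $E$. This gives the first claim. It also shows that

$$\Phi(X)=\mathbb E\min_Y\big\{\tfrac12\|X+E-Y\|^2+Q(Y)\big\}$$

satisfies $\Phi(\pi_aX^*)=\Phi(X^*)$. The minimum is convex in $X$, with gradient $E-D$ at $X^*$, and $\mathbb EE=0$. So, for $\bar X=d^{-1}\sum_a\pi_aX^*$,

$$\Phi(\bar X)\ge\Phi(X^*)-\langle\mathbb ED,\bar X-X^*\rangle .$$

Now insert $Y=d^{-1}\sum_aX^a$ in the minimum defining $\Phi(\bar X)$, and use convexity of the square. This shows that $\Phi(\bar X)$ is at most $\Phi(X^*)$ minus $d^{-1}$ times the left side of (10). Comparing the two bounds proves (10). ∎

The left side of (10) is a sum of nonnegative gaps, one for each seminorm $f$ appearing in $Q$, so any of these gaps may be dropped. By the triangle inequality, the gap of $f$ is at least $f(X^a)+f(X^b)-f(X^a+X^b)$ for any $a\ne b$.

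For standard normal $\xi$ and $\epsilon\in(0,1/2]$, let $\kappa(\epsilon)=\mathbb E(\xi\mid\xi>z)$, where $P(\xi>z)=\epsilon$. Standard Gaussian tail estimates give $\kappa(\epsilon)\ge c_0\sqrt{\log(e/\epsilon)}$ for a universal $c_0>0$, and $\kappa(\epsilon)\sim\sqrt{2\log(1/\epsilon)}$ as $\epsilon\to0$.

**Lemma 3.** *For Gaussian noise, unit weights, $q\in[1,\infty]$, and $\epsilon\in(0,1/2]$,*

$$\kappa(\epsilon)\le h(n\epsilon,p\epsilon)+\sqrt{\mathbb E\nu^2/(np\epsilon)}.$$

*Proof.* Let $U_{ij}=\mathbf 1\{E_{ij}>z\}$. Since $Q$ is the support function of $\mathcal K$, we have $\langle E,U\rangle\le Q(U)+\nu\|U\|$. Here $\mathbb E\langle E,U\rangle=np\epsilon\,\kappa(\epsilon)$ and $\mathbb E\|U\|^2=np\epsilon$.

A random zero-one vector with $y$ ones on average has expected $\ell_q$ norm at most $\min\{y,y^{1/q}\}$. The fusion penalty of $U$ is at most $g\sum_i\|U_{i\cdot}\|_q$. Therefore $\mathbb EQ(U)\le np\epsilon\,h(n\epsilon,p\epsilon)$. Take expectations and apply the Cauchy–Schwarz inequality. ∎

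### S.2. Proof of Theorem 1

For $q=1$, problem (1) splits into $p$ one-column problems, and $\|D\|^2$, $\nu^2$, and $B^2$ are sums over the columns. On one column, the cases $q=1$ and $q=2$ coincide. By summation and Minkowski's inequality, it suffices to treat $q=2$.

Let $v$ attain the minimum in $B_1$, and let $F=\{i:\|X^*_{i\cdot}-v\|>g\}$. Obtain $Y^1$ from $X^*$ by replacing each row outside $F$ by $v$. Then

$$\|X^*-Y^1\|^2+g^2|F|=B_1^2. \tag{11}$$

**Part (1).** The lower bound follows from (2); it is also [11, Proposition 2.1].

For the upper bound, obtain $Y^2$ from $Y^1$ by zeroing each column $j$ of norm at most $\lambda_j$. Obtain $Y^3$ from $Y^2$ by zeroing the entries of absolute value at most $\tau$. The functions $B_2(\cdot)$ and $B_3(\cdot)$ are 1-Lipschitz, and $B_3(Y^2)\le B_3(Y^1)$. Hence

$$\|Y^1-Y^2\|^2+\sum_{j:Y^2_{\cdot j}\ne0}\lambda_j^2=B_2(Y^1)^2\le(B_1+B_2)^2,$$

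$$\|Y^2-Y^3\|^2+\tau^2\|Y^3\|_0=B_3(Y^2)^2\le(B_1+B_3)^2,$$

where $\|\cdot\|_0$ counts nonzero entries.

Write $\Pi_{\mathcal K}(E)=R+G+L$, and change only the components needed to align it with $Y^3$. The rows of $Y^3$ outside $F$ are equal, so (5) gives

$$\operatorname{dist}(E,\partial Q(Y^3))\le\nu+2g\sqrt{|F|}+2\Big(\sum_{j:Y^2_{\cdot j}\ne0}\lambda_j^2\Big)^{1/2}+2\tau\|Y^3\|_0^{1/2}.$$

Apply (3) with $Y=Y^3$, and use $x+2y\le\sqrt{5(x^2+y^2)}$ three times. This yields

$$\|D\|\le\nu+\sqrt5\,(3B_1+B_2+B_3)\le\nu+8B .$$

**Part (2).** In view of (6), it remains to show that $B_1^2,B_2^2,B_3^2\le C\mathcal R$.

*Step 1: the group penalty.* Fix $j$, and put $x=\|X^*_{\cdot j}\|$ and $w=\mathbb E\|D_{\cdot j}\|$. Apply (10) to the identity and the sign change of column $j$, keeping only the seminorm $\lambda_j\|X_{\cdot j}\|$. We get

$$\lambda_j(2x-4w)\le2xw .$$

Thus $\min\{x,\lambda_j\}\le3w$, and summing over $j$ gives $B_2^2\le9\mathcal R$.

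*Step 2: the fusion penalty.* Put $x_k=X^*_{k\cdot}$ and $e_k=\mathbb E\|D_{k\cdot}\|$, so that $\sum_ke_k^2\le\mathcal R$. Let $r$ be the smallest radius of a closed ball that is centered at some row and contains more than $n/2$ rows. Let $t_k$ be the distance from $x_k$ to the center of that ball. Then $B_1^2\le\sum_k\min\{t_k,g\}^2$.

Let $N_0=\{k:t_k\le r\}$ and $N_1=\{k:t_k\le4r\}$, and let $\bar e_0,\bar e_1$ be the averages of $e_k$ over these sets. Each set $N$ of the two has more than $n/2$ elements, so $|N|\ge2$ and $\gamma_1\binom{|N|}2\ge g|N|/8$.

First fix $i\notin N_1$. Apply (10) to the transpositions $\pi_k=(i\ k)$, $k\in N_0$. For each pair $\{k,l\}\subset N_0$, bound the gap of $\|X_{k\cdot}-X_{l\cdot}\|$ from below using $X^k$ and $X^l$. The corresponding row differences in $\pi_kX^*$ and $\pi_lX^*$ are $x_i-x_l$ and $x_k-x_i$. The expected gap is therefore at least

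$$\|x_i-x_l\|+\|x_i-x_k\|-\|x_k-x_l\|-2(2e_i+e_k+e_l).$$

The first three terms total at least $2t_i-4r\ge t_i$. Also $\|x_i-x_k\|\le5t_i/4$. With $w=e_i+\bar e_0$, inequality (10) becomes

$$\gamma_1\binom{|N_0|}2(t_i-4w)\le\frac54|N_0|\,t_iw .$$

Either $w>t_i/8$, or this forces $w\ge g/20$. So $\min\{t_i,g\}\le20w$. Since there are fewer than $|N_0|$ rows outside $N_1$,

$$\sum_{i\notin N_1}\min\{t_i,g\}^2\le800\Big(\sum_{i\notin N_1}e_i^2+|N_0|\bar e_0^2\Big)\le800\,\mathcal R. \tag{12}$$

Next consider the sum over $N_1$. It vanishes if $r=0$. If at least $n/4$ rows lie outside $N_1$, it is at most three times the left side of (12). Suppose that neither holds.

By minimality of $r$, each row is at distance at least $r$ from at least $n/2$ rows, and more than $n/4$ of these lie in $N_1$. Hence the mean distance between distinct members of $N_1$ is at least $r/4$, while every such distance is at most $8r$.

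Apply (10) to all permutations of $N_1$, divide by their number, and keep the fusion terms inside $N_1$. The average of the permuted mean matrices has equal rows on $N_1$, so

$$\gamma_1\binom{|N_1|}2\Big(\frac r4-4\bar e_1\Big)\le8r|N_1|\bar e_1 .$$

Either $\bar e_1>r/32$, or this forces $\bar e_1\ge g/512$. Thus $\min\{4r,g\}\le512\bar e_1$, and the sum over $N_1$ is at most $512^2|N_1|\bar e_1^2\le512^2\mathcal R$. Together with (12), this proves $B_1^2\le C\mathcal R$.

*Step 3: the lasso penalty.* Partition the entries into cells: the singletons $\{(i,j)\}$ with $i\in F$, and the sets $F^c\times\{j\}$. The matrix $Y^1$ is constant on each cell. Let $\Pi$ be the orthogonal projection that averages the rows outside $F$.

By (2), $E-D=R+G+L$ with a representation aligned with $\widehat X$. Pairs inside $F^c$ contribute nothing to $\Pi R$, so (5) gives $\|\Pi R\|\le g\sqrt{|F|}$.

Let $\Lambda$ be a cell on which $Y^1$ equals $y>0$. By A3, the event $\sum_\Lambda E_{ij}\le0$ has probability at least $1/2$. We claim that on this event

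$$\tfrac12\sqrt{|\Lambda|}\min\{y,\tau\}\le\|D_\Lambda\|+\|(\Pi R)_\Lambda\|+\|(X^*-Y^1)_\Lambda\|. \tag{13}$$

This is immediate if $\|(\widehat X-Y^1)_\Lambda\|\ge y\sqrt{|\Lambda|}/2$. Otherwise, fewer than a quarter of the entries of $\widehat X_\Lambda$ are nonpositive, and the sum of all its entries is positive. Alignment then gives $\sum_\Lambda L_{ij}\ge\tau|\Lambda|/2$ and $\sum_\Lambda G_{ij}\ge0$. Summing $E-D=R+G+L$ over $\Lambda$, we find

$$\tau|\Lambda|/2\le-\sum_\Lambda(D_{ij}+R_{ij})\le\sqrt{|\Lambda|}\,\big(\|D_\Lambda\|+\|(\Pi R)_\Lambda\|\big),$$

which proves (13). Cells with $y<0$ are treated by reversing signs.

Square (13), multiply by the indicator of its event, sum over the cells, and take expectations. With (11), this gives $B_3(Y^1)^2/8\le3(\mathcal R+B_1^2)$. Since $B_3\le B_3(Y^1)+B_1$, Step 2 completes the proof. ∎

### S.3. Proof of Theorem 2

Put $b=\lambda+\tau\sqrt n$.

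**Lower bound.** Take $a_1=\max\{1,2/c_0\}$. At $\epsilon=\epsilon_{a_1}$ we have $h(n\epsilon,p\epsilon)\le\kappa(\epsilon)/2$, so Lemma 3 gives $\mathbb E\nu^2\ge c\,np\,\epsilon_{a_1}$. Moreover, every $W\in\mathcal K$ satisfies $|1_n^TW_{\cdot j}|/\sqrt n\le b$. Hence, with $\xi$ standard normal,

$$\mathbb E\nu^2\ge p\,\mathbb E(|\xi|-b)_+^2\ge c\,p\,e^{-b^2}.$$

**Upper bound.** Take $a_0=1/120$. By convexity of $\mathcal K$,

$$\nu\le\operatorname{dist}((I-J)E,\mathcal K/2)+\operatorname{dist}(JE,\mathcal K/2).$$

The set $\mathcal K/2$ contains all matrices with constant columns of norm at most $b/2$. By (9), the first distance has second moment at most $4pe^{-b^2/8}$.

For $q=2$, let $\mathcal K'$ be the set of sums of three matrices: one with entries bounded by $\tau/4$, one with column norms at most $\lambda/4$, and one with row norms at most $g/4$. The map $J$ at most doubles the largest entry and does not increase column norms. With (4), this gives $J\mathcal K'\subset\mathcal K/2$.

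For $q=1$, the third matrix has entries bounded by $g/4$ instead. Both $\mathcal K'$ and $h$ are then those of the case $q=2$ with $(\tau,g)$ replaced by $(\tau+g,0)$. So it suffices to prove, for $q=2$, that

$$\mathbb E\operatorname{dist}^2(E,\mathcal K')\le Cnp\,e^{-y_*},\qquad y_*=\log(1/\epsilon_{a_0}). \tag{14}$$

If $y_*=\log2$, use $\mathbb E\|E\|^2\le np$. Otherwise, maximality of $\epsilon_{a_0}$ and continuity show that each $y\in[\log2,y_*]$ satisfies at least one of

$$\text{(i) }\tau^2\ge1600y,\qquad\text{(ii) }\lambda^2\ge1600y(1\vee ne^{-y}),\qquad\text{(iii) }g^2\ge1600y(1\vee pe^{-y}).$$

If (i) holds at $y_*$, then (14) follows from $\mathbb E\|\mathcal S_{\tau/4}E\|^2\le4npe^{-\tau^2/32}$.

If not, then $y_0=\max\{\log2,\tau^2/1600\}<y_*$, and (i) fails on $(y_0,y_*]$. By continuity, (ii) or (iii) holds at $y_0$. The claim (14) and the three alternatives are symmetric under transposition, so we may assume (ii).

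Put $\zeta_j=(\|\mathcal S_{\tau/4}E_{\cdot j}\|-\lambda/4)_+$ and $y_1=\lambda^2/1600\ge y_0$. Since $2ne^{-\tau^2/32}\le4ne^{-y_0}\le\lambda^2/128$, Lemma 1 gives

$$P(\zeta_j>x)\le e^{-y_1-x^2/4}.$$

Row norms are bounded by the Frobenius norm, so $\operatorname{dist}(E,\mathcal K')\le(\|\zeta\|-g/4)_+$.

If $y_1\ge y_*$, then $\mathbb E\|\zeta\|^2\le4pe^{-y_*}$, and (14) holds. Otherwise (i) and (ii) both fail on $(y_1,y_*]$, so (iii) holds at $y_1$ and at $y_*$. Applying Lemma 1 to $\zeta/\sqrt2$ gives

$$\mathbb E(\|\zeta\|-g/4)_+^2\le8\exp\big(pe^{-y_1}-g^2/128\big)\le8e^{-g^2/256}\le8e^{-y_*}.\qquad∎$$

### S.4. Proof of Theorem 3

**Upper bounds.** We show that

$$\mathcal R^{1/2}\le(\tau+5)\sqrt{ms}+2\lambda\sqrt s+2g\sqrt m\,s^{1/q-1/2} \tag{15}$$

whenever $\tau$, $\lambda$, and (for $q=2$) $g$ are at least the values in part (1). This implies (8).

Let $t=\sqrt{2\log\rho_q}$ and $S=\mathcal S_tE$. We first construct $W=R+G+L\in\mathcal K$ close to $E$.

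If $\rho_q=n/m$, take $R=0$ and $L=E-S$. Obtain $G$ by projecting each column of $S$ onto the ball of radius $\lambda$. Lemma 1 with $k=m$ gives

$$\mathbb E\|E-W\|^2\le4pe^{2m-\lambda^2/4}\le4s .$$

Otherwise $q=2$ and $\rho_2=p/s$. Obtain $U$ by projecting each row of $S$ onto the ball of radius $g/2$. Take $R=JU$, which is admissible by (4), together with $G=0$ and $L=E-S+(I-J)\mathbb ES$. Then

$$E-W=J(S-U)+(I-J)(S-\mathbb ES).$$

The two terms are orthogonal. By Lemma 1 with $k=s$, independence, and (9),

$$\mathbb E\|E-W\|^2\le4ne^{2s-g^2/16}+4pe^{-t^2/2}\le4m+4s .$$

In both cases $\mathbb E\|E-W\|^2\le8ms$. Also $|L_{ij}|\le\min\{|E_{ij}|,t\}+1\le\tau$, because $|\mathbb ES_{ij}|\le1$.

Now align $W$ with $X^*$. By (5), this changes $R$ by at most $2g\sqrt m\,s^{1/q-1/2}$. It changes $G$ by at most $2\lambda\sqrt s$. It changes $L$ only on the at most $ms$ nonzero entries of $X^*$, each by at most $\tau+1+|E_{ij}|$. Inequality (3) with $Y=X^*$ gives (15).

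For SCC, run the same two constructions with $t=\tau=0$, so that $L=0$. The first, with $g=0$ and $\lambda^2=8n+4\log(p/s)$, has risk at most $C(ns+\Omega)$. The second, with $\lambda=0$ and $g^2=32p+16\log(n/m)$, has risk at most $C(mp+\Omega)$. Since $\min\{ns,mp\}=ms\rho_2$, the upper bound in part (3) follows.

**Lower bounds.** Fix $q$, the weights, and the tuning parameters. Let $\Gamma^2$ be the worst-case risk over $\mathcal X(m,s)$, and put $\Delta_Q(X)=\mathbb E\operatorname{dist}^2(E,\partial Q(X))$.

We begin with the limiting argument of [10]. Take $X\in\mathcal X(m,s)$ and $X^*=rX$, and let $r\to\infty$ with $E$ fixed. By (2), $D$ stays bounded, so $\widehat X/r\to X$. Since $E-D\in\partial Q(\widehat X/r)$, every limit point of $E-D$ lies in $\partial Q(X)$. Fatou's lemma gives $\Delta_Q(X)\le\Gamma^2$.

Next let $\bar Q$ be the average of $Q\circ\pi$ over all pairs $\pi$ of a row permutation and a column permutation. It is a penalty of the form (1) with unit weights and the same $\tau$. The set $\partial\bar Q(X)$ is the Minkowski average of the sets $\pi^{-1}\partial Q(\pi X)$. By convexity and invariance of the noise,

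$$\Delta_{\bar Q}(X)\le\operatorname{avg}_\pi\Delta_Q(\pi X)\le\Gamma^2\qquad\text{for all }X\in\mathcal X(m,s).$$

From now on, $h$ and $\nu$ refer to $\bar Q$. Taking $X=0$ gives $\mathbb E\nu^2\le\Gamma^2$, so by Lemma 3,

$$\kappa(\epsilon)\le h(n\epsilon,p\epsilon)+\Gamma/\sqrt{np\epsilon}. \tag{16}$$

Every $W\in\partial\bar Q(X)$ has $\langle W,X\rangle=\bar Q(X)$, and $\mathbb E\langle E,X\rangle=0$. Hence $\Gamma\ge\bar Q(X)/\|X\|$ for $X\ne0$. For the indicator of an $m'\times s'$ block with $m'\le m$ and $s'\le s$, this gives

$$\Gamma\ge(1-m'/n)\sqrt{m's'}\,h(m',s'). \tag{17}$$

We may assume $m\le n/2$, since replacing a larger $m$ by $\lfloor n/2\rfloor$ lowers the claimed rates by a factor of at most 3. Consider the three choices

$$(\epsilon,m',s')=\Big(\frac1{2\rho_q},m,s\Big),\qquad\Big(\frac s{2p},1,s\Big),\qquad\Big(\frac m{2n},m,1\Big).$$

Each satisfies $h(n\epsilon,p\epsilon)\le2h(m',s')$ and $np\epsilon\ge m's'/2$. For $q=1$, this uses that $h$ does not depend on its second argument. By (16) and (17), $\sqrt{m's'}\,\kappa(\epsilon)\le6\Gamma$ in each case. Together, the three inequalities give

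$$\Gamma^2\ge c\,(ms\log\rho_q+\Omega).$$

If $\rho_q\to\infty$, then $m/n\to0$. Fix $b\ge1$ and take $\epsilon=b/\rho_q$. Then $h(n\epsilon,p\epsilon)\le h(m,s)$ and $np\epsilon\ge b\,ms$, so

$$\sqrt{ms}\,\kappa(b/\rho_q)\le\big[(1-m/n)^{-1}+b^{-1/2}\big]\Gamma .$$

Since $\kappa(b/\rho_q)^2\sim2\log\rho_q$ and $b$ is arbitrary, part (2) follows.

Finally, let $\tau=0$ and $q=2$. Then $h(n/2,p/2)\le2h(m,s)/\sqrt{\rho_2}$ and $np\ge ms\rho_2$. Taking $\epsilon=1/2$ in (16) and using (17) gives $\sqrt{ms\rho_2}\,\kappa(1/2)\le6\Gamma$. With the bound $\Gamma^2\ge c\Omega$ already proved, this completes part (3). ∎

### S.5. Proof of Theorem 4

Each missed informative feature contributes at least $\beta^2$ to $\|D\|^2$. Thus $\mathbb E\,\mathrm{FNR}\le\mathcal R/(s\beta^2)$, and (15) gives the second claim.

For the first claim, let $\mathcal P$ be an orthogonal projection that fixes $X^*$, and write $X^\perp=X-\mathcal PX$. The objective of (1) at $X$ exceeds its value at $\mathcal PX$ by

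$$\tfrac12\|X^\perp\|^2-\langle E,X^\perp\rangle+Q(X)-Q(\mathcal PX).$$

Hence $\widehat X=\mathcal P\widehat X$ whenever

$$\langle E,X^\perp\rangle\le Q(X)-Q(\mathcal PX)\quad\text{for all }X. \tag{18}$$

Put $t=\sqrt{2\log\rho_q}$ and $Q_0(X)=\sum_{j\notin\mathcal I}(\lambda\|X_{\cdot j}\|+\tau\|X_{\cdot j}\|_1)$.

*Case 1: $\rho_q=n/m$ or $m>n/2$.* Let $\mathcal P$ zero the columns outside $\mathcal I$. The right side of (18) is at least $Q_0(X)$. Since $ne^{-t^2/2}\le2m$, Lemma 1 and a union bound give $\max_j\|\mathcal S_tE_{\cdot j}\|\le\lambda$ with probability at least $1-\eta/2$. The entries of $E-\mathcal S_tE$ are bounded by $\tau$, so (18) holds on this event.

*Case 2: $q=2$, $\rho_2=p/s$, and $m\le n/2$.* Let $N$ be a set of $n-m$ zero rows of $X^*$. Let $J_N$ center the rows in $N$ and zero the other rows. Let $\mathcal P$ apply $I-J_N$, which averages the rows in $N$, and then zero the columns outside $\mathcal I$.

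By Jensen's inequality, $\mathcal P$ increases neither the penalties on informative columns nor the total fusion penalty of the pairs not contained in $N$. Therefore

$$Q(X)-Q(\mathcal PX)\ge Q_0(X)+\gamma_1\sum_{\ell\subset N}\|H_{\ell\cdot}X\|. \tag{19}$$

Let $T$ equal $E-\mathcal S_tE$ on the columns outside $\mathcal I$ and zero elsewhere, and put $U=E-T$. Then

$$\langle E,X^\perp\rangle=\frac1{|N|}\sum_{\ell\subset N}\langle H_{\ell\cdot}U,H_{\ell\cdot}X\rangle+\langle J_NT,X\rangle+\sum_{j\notin\mathcal I}\langle(I-J_N)E_{\cdot j},X_{\cdot j}\rangle. \tag{20}$$

Lemma 1 applies to each row of $U$ with $k=s+pe^{-t^2/2}=2s$. It also applies to $\|(I-J_N)E_{\cdot j}\|$ with $k=2m$, because this is the norm of $m+1$ independent variables: the $m$ entries outside $N$ and the normalized sum over $N$. So, with probability at least $1-\eta$,

$$\max_i\|U_{i\cdot}\|\le g/4,\qquad\max_j\|(I-J_N)E_{\cdot j}\|\le\lambda .$$

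On this event, $\|H_{\ell\cdot}U\|/|N|\le\gamma_1$, since $|N|\ge n/2$. The matrix $J_NT$ vanishes on the columns in $\mathcal I$ and has entries bounded by $2t\le\tau$. Hence (20) is at most the right side of (19), which proves (18). ∎
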